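# Bounded pixel variances imply a spectral gap for planar log-concave Markov random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies log-concave distributions on two-dimensional images with $n$ pixels. The interactions are convex, have bounded range, and satisfy a uniform growth condition that allows any sum of a Lipschitz and a gradient-Lipschitz term. Single-pixel terms may be arbitrary convex functions, including constraints. We prove that if every pixel has variance at most $S$, then the Poincaré constant is at most $Ce^{CS}$, independently of $n$, and correlations decay exponentially. Strong convexity, differentiability and weak coupling are not needed. The exponential dependence on $S$ is necessary, and the statement fails in three dimensions. The proof uses the recently established Kannan–Lovász–Simonovits inequality.

We derive two consequences for such fields when the pixel second moments and the slopes of the interactions at the origin are bounded. First, if the single-pixel terms are only constraints to intervals containing $[0,1]$, the field can be sampled to total-variation accuracy $\varepsilon$ in $n\,\mathrm{polylog}(n/\varepsilon)$ operations. Second, without single-pixel terms, the lazy proximal Metropolis-adjusted Langevin algorithm mixes from a warm start in $n^{2/3}\mathrm{polylog}(n/\varepsilon)$ steps. The assumptions are verified for total-variation deconvolution with bounded data and a fixed, possibly singular, blur.

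## 1 Introduction

Many posterior distributions used in imaging are log-concave, but neither smooth nor strongly log-concave. Pereyra (2016) introduced the proximal Metropolis-adjusted Langevin algorithm (P-MALA) for these models and used it to compute a credibility interval for each pixel of a deblurred image. He left open how its rate of convergence depends on the dimension. Any answer requires a bound on the Poincaré constant of the posterior. Pixelwise intervals do not appear to provide one, since a log-concave vector with unit marginal variances can have a Poincaré constant of order $n$.

Later work has largely assumed the necessary global control. Crucinio et al. (2023) found the step-size scaling $n^{-2/3}$ for a product of Laplace distributions. Liu and Tong (2026) bound the spectral gaps of Metropolis algorithms on non-smooth targets under isoperimetry or strong convexity. Tong et al. (2020) obtain dimension-free rates for MALA-within-Gibbs under a blockwise form of strong log-concavity. Flock et al. (2024) treat total-variation deblurring with a smoothed, sufficiently weak prior and a diagonally dominant blur. In statistical mechanics, functional inequalities follow from mixing conditions imposed uniformly over boundary values (Yoshida, 2001), and in two dimensions weak mixing of finite spin systems implies strong mixing for squares (Martinelli et al., 1994). These criteria start from a decay of correlations.

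In this paper we show that, for log-concave fields in the plane with local interactions of bounded strength, pixelwise error bars are enough. Bounded marginal variances of the target alone imply a dimension-free Poincaré inequality and exponential decay of correlations (Theorem 3.1). Under the moment, slope and single-pixel conditions stated in the abstract, this yields a nearly linear-time sampler that needs no warm start (Theorem 3.2), and a warm-start mixing bound of order $n^{2/3}$, up to logarithms, for P-MALA (Theorem 3.3). To our knowledge these implications are new.

The proof builds on the idea of Mermin and Wagner (1966) and Brascamp et al. (1975) that a continuous symmetry of a planar field forces large fluctuations. Our models need not have a symmetry. We show that a slow mode, whose shape is unknown and depends on the configuration, can take its place. We work with the quadratic form of Helffer and Sjöstrand (1994), and control the slow mode by the Kannan–Lovász–Simonovits (KLS) inequality, proved by Bizeul et al. (2026) using a criterion of Song and Zhang.

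Section 2 defines the models and lists the facts that we quote. Section 3 proves the three theorems. Section 4 verifies their assumptions for image deconvolution, and Section 5 discusses limitations.

## 2 Definitions and notations

### 2.1 Planar log-concave fields

Fix an integer $r\ge1$ and $\beta>0$. Pixels are indexed by $\mathbb T=(\mathbb Z/N\mathbb Z)^2$, with $N>2r$ and $n=N^2$. We write $|i-j|$ for the $\ell^\infty$ distance between pixels, $B(i,L)$ for its closed balls, and $\|\cdot\|$ for the Euclidean norm.

**Definition 2.1. Planar fields.** A *planar field* is a probability density $\pi\propto e^{-U}$ with
$$U(x)=\sum_i\phi_i(x_i)+\Psi(x),\qquad \Psi=\sum_{j\in\mathbb T}\psi_j .$$
Each $\phi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. Each $\psi_j$ is finite and convex, depends only on the pixels in $B(j,r)$, and satisfies
$$\|g-g'\|\le\beta(1+\|x-x'\|)\qquad\text{for } g\in\partial\psi_j(x),\ g'\in\partial\psi_j(x'). \tag{1}$$
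Some pixels may be frozen at fixed values, in which case $\pi$ is a density in the others. The class is therefore closed under conditioning and includes models on finite subsets of $\mathbb Z^2$.

For $f:\mathbb T\to[0,\infty)$ and an integer $0\le L\le N$, let $[f]_L$ be the largest average of $f$ over a ball of radius $L$. Then $[f]_0=\max f$, and a covering argument gives $[f]_{L'}\le4[f]_L$ for $L'\ge L$. The main case is $L=0$. Larger values allow isolated pixels with large variance.

**Definition 2.2. Class $\mathcal M(S,L)$.** A planar field with no frozen pixels belongs to $\mathcal M(S,L)$ if $X\sim\pi$ satisfies $[\mathbb EX_i^2]_L\le S$, and all subgradients of the $\psi_j$ at $0$ have norm at most $\beta(1+L)$.

Constants $C,c>0$ may change between lines. They depend only on $r,\beta$ in Section 3.1, and also on $S$ in Sections 3.2 and 3.3.

### 2.2 Log-concave measures

Let $\pi\propto e^{-U}$ be log-concave on $\mathbb R^k$. Let $\Lambda$ be the largest eigenvalue of its covariance, and let $C_P$ be the best constant in $\operatorname{Var}f\le C_P\,\mathbb E\|\nabla f\|^2$. We use the following properties, whose constants are universal.

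1. *KLS inequality:* $C_P\le C\Lambda$ (Bizeul et al., 2026, Theorem 1.1).
2. *Concentration and isoperimetry:* If $f$ is 1-Lipschitz, then $\pi(f-\mathbb Ef\ge t)\le Ce^{-ct/\sqrt{C_P}}$ (Gromov and Milman, 1983). If $A_1,A_2$ are at distance $d$, the complement of their union has measure at least $c\,d\,C_P^{-1/2}\min\{\pi(A_1),\pi(A_2)\}$ (Ledoux, 2004).
3. *Marginals:* $\|X_i\|_{L^2}\le C\,\mathbb E|X_i|$ and $\pi(|X_i|>t\|X_i\|_{L^2})\le Ce^{-ct}$ (Borell, 1974).
4. *Energy:* If $U(x_0)<\infty$, then $\mathbb Ee^{\{U-U(x_0)\}/2}\le2^k$. This follows by integrating $e^{-\{U(x)+U(x_0)\}/2}\le e^{-U((x+x_0)/2)}$.
5. *Polynomial-time sampling:* Suppose that $U\le\inf U+\Delta$ on $[0,1]^k$ and $\mathbb E\|X\|^2\le\Delta$. Then $\pi$ can be sampled to total-variation accuracy $\varepsilon$ with $\mathrm{poly}(k,\Delta,\log(1/\varepsilon))$ operations and evaluations of $U$ (Lovász and Vempala, 2006; Kook and Vempala, 2025).

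### 2.3 Proximal Langevin Markov chain Monte Carlo

For a step size $\delta>0$, write $\operatorname{prox}(x)=\arg\min_u\{U(u)+\|u-x\|^2/\delta\}$. This map is 1-Lipschitz, and
$$b(x)=2\{x-\operatorname{prox}(x)\}/\delta\in\partial U(\operatorname{prox}(x)).$$
P-MALA is the Metropolis–Hastings chain with proposal $\mathcal N(\operatorname{prox}(x),\delta I)$. Its log acceptance ratio for a move from $x$ to $z$ is
$$\Gamma=U(x)-U(z)+\tfrac12\langle z-x,b(x)+b(z)\rangle+\tfrac\delta8\{\|b(x)\|^2-\|b(z)\|^2\}. \tag{2}$$
The lazy version skips each step with probability $1/2$.

## 3 Spectral gap and sampling

### 3.1 From pixel variances to a spectral gap

**Theorem 3.1.** *Let $\pi$ be a planar field with $[\operatorname{Var}X_i]_L\le S$. Then*
$$C_P\le C(1+L)^2e^{CS}.$$
*Moreover, if $f,g\in L^2(\pi)$ depend on two sets of pixels at distance $d$, then*
$$|\operatorname{Cov}(f,g)|\le2\exp\Big(-\frac{c\,e^{-CS}d}{1+L}\Big)\sqrt{\operatorname{Var}f\,\operatorname{Var}g}.$$

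Section 3.2 needs a version with an additional convex polynomial $P$ in the potential. We assume that, for some $\kappa\ge1$ and $\varrho\ge2r$,
$$\kappa^{-1}\operatorname{diag}(\nabla^2P)\preceq\nabla^2P\preceq\kappa\operatorname{diag}(\nabla^2P),\qquad \partial_{ij}P=0\ \text{ if }|i-j|>\varrho. \tag{3}$$
Theorem 3.1 follows from Property 1 and the case $P=0$, $\kappa=1$, $\varrho=2r$ of the next result.

**Proposition 3.1.** *Let $\pi\propto e^{-U}$, where $U=\sum\phi_i+\Psi+P$ is as above, and suppose that $[\operatorname{Var}X_i]_L\le S$. Then:*

*(a) $\Lambda\le C\kappa^2(1+L)^2e^{CS}$.*

*(b) Square-integrable functions of two sets of pixels at distance $d$ have correlation at most $2e^{-\theta d}$, where $\theta=c\varrho^{-2}(\kappa+\Lambda)^{-1/2}$.*

#### 3.1.1 Energy of vector fields

We may assume that $U$ is smooth. To see this, mollify each $\psi_j$, which preserves (1). Replace each $\phi_i$ by a mollified Moreau envelope plus a small quadratic. As the smoothing vanishes, the log-concave functions $e^{-U}$ converge almost everywhere, and hence eventually have a common exponential envelope. The measures therefore converge in total variation and in all moments. Both assertions pass to the limit, and by density it suffices to prove (b) for bounded smooth functions.

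Put $\Phi=\sum\phi_i+P$, which also satisfies (3). For a smooth compactly supported vector field $V$, with zero components at frozen pixels, define
$$Q(V)=\mathbb E\Big[\sum_i\|\nabla V_i\|^2+\langle V,\nabla^2U\,V\rangle\Big].$$
Let $Q(\cdot,\cdot)$ be the associated bilinear form, and let $\mathcal L=\Delta-\nabla U\cdot\nabla$. For $F\in C_c^\infty$, integration by parts gives
$$Q(\nabla F,V)=\mathbb E\langle\nabla(-\mathcal LF),V\rangle,\qquad Q(\nabla F)=\mathbb E(\mathcal LF)^2. \tag{4}$$
The functions $\mathcal LF$ are dense in the mean-zero subspace of $L^2(\pi)$ (Cordero-Erausquin et al., 2004).

**Lemma 3.1.** *For smooth $f\in L^2(\pi)$, for $g\in C_c^\infty$, and for $V$ as above,*
$$(\mathbb E\langle\nabla f,V\rangle)^2\le\operatorname{Var}(f)\,Q(V), \tag{5}$$
$$\mathbb E\|V\|^2\le C\Lambda\,Q(V), \tag{6}$$
$$\mathbb E[\partial_{ii}\Psi\,g^2]\le2\,\mathbb E[(\partial_ig)^2+\partial_{ii}\Phi\,g^2]+C\,\mathbb Eg^2. \tag{7}$$

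*Proof.* The function $D=\langle\nabla U,V\rangle-\operatorname{div}V$ satisfies $\mathbb E\langle\nabla f,V\rangle=\operatorname{Cov}(f,D)$ and
$$\mathbb ED^2=\mathbb E\Big[\sum_{i,j}\partial_iV_j\,\partial_jV_i+\langle V,\nabla^2U\,V\rangle\Big]\le Q(V).$$
This proves (5). Taking $f=\langle\mathbb EV,x\rangle$ gives $\|\mathbb EV\|^2\le\Lambda Q(V)$. Property 1 gives $\sum_i\operatorname{Var}V_i\le C\Lambda Q(V)$, and (6) follows.

For (7), fix all coordinates except $x_i$ and put $h=ge^{-U/2}$. One-dimensional integration by parts gives
$$\int(g'^2+\Phi''g^2)e^{-U}=\int h'^2+\Big(\frac{U'^2}4+\frac{\Phi''-\Psi''}2\Big)h^2\ge\int h'^2-\frac12\int\Psi''h^2 .$$
By (1), $\Psi''$ has integral at most $C$ over every unit interval $I$. Summing the bound $\sup_Ih^2\le\int_I(h^2+2|hh'|)$ over consecutive intervals gives $\int\Psi''h^2\le\int h'^2+C\int h^2$. The two inequalities imply (7). ∎

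Inequality (7) takes the place of a bound on the Hessian, and is uniform in the smoothing.

#### 3.1.2 Proof of Proposition 3.1(a)

Let $u_0$ be a unit top eigenvector of the covariance. Choose $F\in C_c^\infty$ with $-\mathcal LF$ close in $L^2$ to $\Lambda^{-1}\langle u_0,x-\mathbb EX\rangle$, and put $v=\nabla F$. Then $\mathbb Ev=\operatorname{Cov}(X,-\mathcal LF)$ is close to $u_0$. After rescaling $F$ slightly, (4) and (6) show that $u=\mathbb Ev$ satisfies
$$\|u\|=1,\qquad Q(v)\le2/\Lambda,\qquad\mathbb E\|v\|^2\le C.$$
Define the non-negative quantities
$$\nu_i=\mathbb Ev_i^2,\qquad e_i=\mathbb E\big[\|\nabla v_i\|^2+\partial_{ii}\Phi\,v_i^2+\langle v,\nabla^2\psi_i\,v\rangle\big],\qquad\rho_i=\nu_i+\frac\Lambda\kappa e_i .$$
By (3), $\sum e_i\le\kappa Q(v)$. Thus $\rho$ is a measure on $\mathbb T$ of total mass at most $C$.

*Localising the mode.* For deterministic weights $w$, write $wv=(w_iv_i)_i$ and $\operatorname{osc}_iw=\max_{|j-i|\le r}|w_j-w_i|$. The matrix $\nabla^2\psi_j$ is positive semidefinite and involves at most $(2r+1)^2$ coordinates. Splitting $wv=w_jv+(w-w_j)v$ therefore gives
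$$\langle wv,\nabla^2\psi_j\,wv\rangle\le2w_j^2\langle v,\nabla^2\psi_j\,v\rangle+C\sum_i(\operatorname{osc}_iw)^2\,\partial_{ii}\psi_j\,v_i^2 .$$
Sum over $j$, and apply (7) to $\Psi$ and (3) to $\Phi$. We obtain
$$Q(wv)\le2\kappa\sum_iw_i^2e_i+C\sum_i(\operatorname{osc}_iw)^2(\nu_i+e_i). \tag{8}$$

*Using many scales.* Put $R_k=4^k(L+r)$, and suppose that an integer $K\ge1$ satisfies
$$\Lambda\ge\kappa^2KR_K^2. \tag{9}$$
Fix a pixel $o$. For $t_k\ge0$ with $\sum_{k<K}t_k=1$, take
$$w=\sum_{k=0}^{K-1}t_kw^k,\qquad w_i^k=\min\{1,(2-|i-o|/R_k)_+\}.$$
The oscillation of $w^k$ is at most $r/R_k$. It vanishes unless $R_k-r<|i-o|<2R_k+r$, and these annuli are disjoint. Also $w_i^2\le K\sum_kt_k^2(w_i^k)^2$. Hence (8) and (9) give
$$Q(wv)\le C\sum_{k<K}t_k^2\,\frac{\rho(B(o,3R_k))}{R_k^2}. \tag{10}$$

Let $B=B(o,L)$ and $\mu_o=|B|^{-1}\sum_{i\in B}u_i^2$, so that $\sum_o\mu_o=1$. Apply (5) to $wv$ and $f=\sum_{i\in B}u_ix_i$. Since $w=1$ on $B$,
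$$\mathbb E\langle\nabla f,wv\rangle=|B|\mu_o,\qquad\operatorname{Var}f\le|B|\mu_o\cdot|B|S.$$
It follows that $\mu_o\le S\,Q(wv)$. When $\mu_o>0$, all the balls in (10) have positive mass because $\nu_i\ge u_i^2$. Choosing $t_k$ proportional to $R_k^2/\rho(B(o,3R_k))$ then yields
$$\sum_{k<K}\frac{\mu_oR_k^2}{\rho(B(o,3R_k))}\le CS. \tag{11}$$

*Averaging over the centre.* Multiply (11) by $\mu_o$ and sum over the pixels with $\mu_o>0$. For each $k$, the Cauchy–Schwarz inequality gives
$$\sum_o\frac{\mu_o^2R_k^2}{\rho(B(o,3R_k))}\ge\frac{R_k^2}{\sum_o\rho(B(o,3R_k))}\ge\frac{R_k^2}{(6R_k+1)^2\rho(\mathbb T)}\ge c .$$
This is where the dimension two matters: every scale contributes a fixed amount. Consequently (9) implies $K\le C_1S$, for a constant $C_1$. Thus (9) fails for $K=\lfloor C_1S\rfloor+1$, which proves (a). ∎

#### 3.1.3 Proof of Proposition 3.1(b)

We use the exponential weights of Combes and Thomas (1973). By (3), (6) and (7),
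$$\sum_i\mathbb E[\partial_{ii}U\,V_i^2]\le C(\kappa+\Lambda)Q(V). \tag{12}$$
Let $f$ and $g$ have variance one and depend on sets $I$ and $J$ at distance $d$. Take a sequence $F\in C_c^\infty$ with $-\mathcal LF\to f-\mathbb Ef$ in $L^2$. Set
$$v=\nabla F,\qquad w_i=e^{\theta\min\{\operatorname{dist}(i,I),\,d\}},\qquad V=wv.$$
Expanding the forms gives
$$Q(v,w^2v)-Q(V)=\sum_{i,j}\{\cosh\log(w_i/w_j)-1\}\,\mathbb E[\partial_{ij}U\,V_iV_j].$$
Only pairs with $|i-j|\le\varrho$ contribute, and $|\partial_{ij}U|^2\le\partial_{ii}U\,\partial_{jj}U$. By (12), the right side has absolute value at most $C\theta^2\varrho^4(\kappa+\Lambda)Q(V)\le Q(V)/2$.

For fixed $n$ and $w$, the quantity $Q(w^2v)$ stays bounded along the sequence, by (12) and $\nabla^2U\preceq n\operatorname{diag}(\nabla^2U)$. Using (4), (5) and $w=1$ on $I$, we get
$$Q(V)\le2Q(v,w^2v)=2\,\mathbb E\langle\nabla f,V\rangle+o(1)\le2Q(V)^{1/2}+o(1).$$
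Since $w=e^{\theta d}$ on $J$, a second use of (5) gives
$$|\operatorname{Cov}(-\mathcal LF,g)|=e^{-\theta d}|\mathbb E\langle\nabla g,V\rangle|\le e^{-\theta d}\{2+o(1)\}.$$
Passing to the limit proves (b). ∎

#### 3.1.4 Illustrative examples

Gaussian examples show the limits of Theorem 3.1.

- The Gaussian free field on an $m\times m$ square with zero boundary values has $S\le C\log m$ and $C_P\ge cm^2$. Exponential dependence on $S$ is therefore necessary.
- Place a Gaussian random-walk bridge of length $L$ along one row, with independent standard normal pixels elsewhere. Then $[\operatorname{Var}X_i]_L\le C$ and $C_P\ge cL^2$, so the power of $L$ is optimal.
- The free field on an $m\times m\times m$ cube has bounded variances and $C_P\ge cm^2$. The theorem is thus false in three dimensions.

### 3.2 Sampling in nearly linear time

We count real arithmetic operations, elementary functions, scalar random draws and evaluations of a single $\psi_j$ at unit cost. The parameters $r,\beta,S,L$ are known to the algorithm.

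**Theorem 3.2.** *Let $\pi\in\mathcal M(S,L)$, and suppose that each $\phi_i$ is the convex indicator of a closed interval containing $[0,1]$, possibly $\mathbb R$. For $0<\varepsilon\le1/4$, a sample within total variation $\varepsilon$ of $\pi$ can be generated in*
$$Cn\{(1+L)\log(n/\varepsilon)\}^{C_0}$$
*operations, where $C_0$ is universal.*

We draw the pixels one at a time from local windows, as in samplers based on strong spatial mixing (Feng and Yin, 2018). The difficulty is that our hypothesis concerns only $\pi$, and gives no control under artificial boundary values. We resolve this with a penalty that is negligible under $\pi$ but bounds the variances of the conditional distributions we need.

*Proof.* It suffices to obtain error $C\varepsilon$. Put $\ell=\lceil C_2(1+L)\log(n/\varepsilon)\rceil\ge r$, with $C_2$ large.

If $2\ell+1>N$, apply Property 5 directly. Indeed, Property 4 gives $\mathbb EU\le\inf U+2n$, convexity gives $\mathbb EU\ge U(0)-C\ell n$, and $U\le U(0)+C\ell n$ on the unit cube. Both $n$ and $\Delta$ are then polynomial in $\ell$. From now on assume that $2\ell+1\le N$.

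*Step 1: the penalty.* Let $A=(2\sqrt S+1)^2$ and $G=\{x:[x_i^2]_\ell\le A\}$. For a ball $B$ of radius $\ell$, we have $\mathbb E\|X_B\|\le2\sqrt{S|B|}$. Theorem 3.1, Property 2 and a union bound give $\pi(G^c)\le\varepsilon/n$. Define
$$P(x)=\sum_{j\in\mathbb T}\left(\frac{\|x_{B(j,\ell)}\|^2}{4A(2\ell+1)^2}\right)^q,\qquad q=\lceil\log_2(n/\varepsilon)\rceil,\qquad\pi'\propto\pi e^{-P}.$$
If $[x_i^2]_\ell\le2A$, then $P(x)\le\varepsilon$. Hence $\mathbb E_\pi e^{-P}\ge1-2\varepsilon$, and
$$\|\pi-\pi'\|_{TV}\le2\varepsilon,\qquad\pi'(G^c)\le2\varepsilon/n. \tag{13}$$
The Hessian eigenvalues of $\|x_B\|^{2q}$, as a function of $x_B$, are within a factor $2q-1$ of one another. Therefore $P$ satisfies (3) with $\kappa=2q$ and $\varrho=2\ell$. This remains true when pixels are frozen.

*Step 2: conditional distributions.* Let $W$ be a set of $k\ge1$ pixels, and let $a\in G$ vanish on $W$. For $z\in\mathbb R^W$, define
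$$U_a(z)=\sum_{i\in W}\phi_i(z_i)+\Psi(a+z)+P(a+z),\qquad\pi_a\propto e^{-U_a}.$$
In this step $P$ stands for $P(a+z)$. Since $\|a\|_\infty\le C\ell$, the subgradients of $\Psi$ at $a$ have entries of size at most $C\ell$. The definition of the penalty gives
$$\|a+z\|_\infty\le C\ell(1+P)^{1/2}. \tag{14}$$
By convexity of $\Psi$, it follows that $U_a(z)-U_a(0)\ge P-1-C\ell^2k(1+P)^{1/2}$. Thus
$$0\le P\le2\{U_a(z)-U_a(0)\}+C\ell^4k^2. \tag{15}$$
Property 4 now gives
$$\|P\|_{L^2(\pi_a)}\le C\ell^4k^2\le Cn^4. \tag{16}$$
Applying Jensen's inequality to each summand of $P$, we obtain
$$[\mathbb E_{\pi_a}(a+z)_i^2]_\ell\le4A(Cn^4)^{1/q}\le C.$$
Proposition 3.1 therefore applies to $\pi_a$ with a constant variance bound. It gives $\Lambda\le Cq^2\ell^2$ and a correlation decay rate $\theta\ge c\ell^{-4}$.

On $[0,1]^W$ we have $[(a+z)_i^2]_\ell\le2A$, so $U_a\le U_a(0)+C\ell k$ there. Together with (14)–(16), this shows that Property 5 applies to $\pi_a$, with $\Delta$ polynomial in $\ell$ and $k$.

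*Step 3: the algorithm.* Order the pixels as $1,\dots,n$, and put $R=\lceil C_3\ell^5\rceil$. At stage $i$:

1. Let $W$ be the set of pixels in $B(i,R)$ that have not yet been assigned.
2. Let $a$ equal the assigned values $x_1,\dots,x_{i-1}$ on those pixels, and zero elsewhere.
3. Run the sampler of Property 5 for $\pi_a$, with the budget that gives accuracy $\varepsilon/n$ when $a\in G$. Keep only coordinate $i$.

Only $C(R+\ell)^2$ terms of $U_a$ depend on $z$. Each stage therefore costs a fixed power of $\ell$, as required.

*Step 4: the error.* Fix $x\in G$ and a stage $i$. Let $O$ be the set of pixels outside $W\cup\{1,\dots,i-1\}$. For $t\in[0,1]$, let $a^t$ equal $x$ on the earlier pixels, $tx$ on $O$, and zero on $W$. Then $a^t\in G$. The algorithm uses $\pi_{a^0}$, whereas $\pi_{a^1}$ is the conditional distribution of $\pi'$ given $x_{W^c}$.

For measurable $f=f(z_i)\in[0,1]$, differentiation under the integral gives, for almost every $t$,
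$$\frac d{dt}\mathbb E_{\pi_{a^t}}f=-\operatorname{Cov}_{\pi_{a^t}}(f,\partial_tU_{a^t}).$$
The function $\partial_tU_{a^t}$ depends only on pixels at distance at least $R-2\ell$ from $i$. By (1) and (14), its absolute value is at most $Cqn^C(1+P)$. Its $L^2$ norm is thus at most $Cqn^C$, by (16). Step 2 shows that the $i$th marginals of $\pi_{a^0}$ and $\pi_{a^1}$ differ in total variation by at most
$$Cqn^Ce^{-c(R-2\ell)/\ell^4}\le\varepsilon/n,$$
provided that $C_3$ is large.

Now draw $x$ from $\pi'$. The law of $x_i$ given the earlier pixels is the average, over $x_O$, of the $i$th marginal of $\pi_{a^1}$. By (13), its expected total-variation distance from the law used at stage $i$ is at most $4\varepsilon/n$. Telescoping over the stages shows that the output is within $4\varepsilon$ of $\pi'$, and hence within $6\varepsilon$ of $\pi$. ∎

### 3.3 Convergence of P-MALA

**Theorem 3.3.** *Let $\pi\in\mathcal M(S,L)$, with all $\phi_i=0$. Let the initial distribution have density at most $D$ with respect to $\pi$, and let $0<\varepsilon\le1/4$. With*
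$$\delta=c\,n^{-2/3}\{(1+L)\log(nD/\varepsilon)\}^{-4},$$
*lazy P-MALA is within total variation $\varepsilon$ of $\pi$ after $C(1+L)^6n^{2/3}\log^5(nD/\varepsilon)$ steps.*

Single-pixel terms that satisfy (1) are allowed, since they can be included in the $\psi_j$. In particular the class contains the Laplace product, and the exponent agrees with the scaling limit of Crucinio et al. (2023).

*Proof.* Put $u=C\log(nD/\varepsilon)$ and $T=C(1+L)u$, and write $\delta=c\,n^{-2/3}T^{-4}$. Let $x\sim\pi$ and $\xi\sim\mathcal N(0,I)$ be independent. Set $a=\sqrt\delta\,\xi$ and $z=\operatorname{prox}(x)+a$. By Property 3, $\|x\|_\infty,\|\xi\|_\infty\le T$ with probability at least $1-e^{-u}$.

*Step 1: the acceptance ratio.* On this event, (1) gives $\|b(x)\|_\infty\le C(T+\delta\|b(x)\|_\infty)$. Hence $\|b(x)\|_\infty\le CT$, and the same holds for $b(z)$. Put $s_1=C\sqrt\delta\,T\le1$ and $s_2=C\delta T$. In the supremum norm, $\operatorname{prox}(x)$ is within $s_2$ of $x$, and both $z$ and $\operatorname{prox}(z)$ are within $s_2$ of $x+a$. All these points are within $s_1$ of $x$.

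Let $\omega_j(x,s)$ be the diameter of $\bigcup_{\|x'-x\|_\infty\le s}\partial\psi_j(x')$. Define, almost everywhere,
$$\tau_j=\psi_j(x)-\psi_j(x+a)+\tfrac12\langle a,\nabla\psi_j(x)+\nabla\psi_j(x+a)\rangle,$$
$$\eta_j=s_2\,\omega_j(x,s_1)+s_1\,\omega_j(x,s_2)+s_1\,\omega_j(x+a,s_2).$$
Split $b$ into subgradients of the $\psi_j$. The contribution of $\psi_j$ to the first three terms of (2) is unchanged if a linear function is subtracted from $\psi_j$ and its slope from the subgradients. Replacing $z$ by $x+a$ in that contribution therefore costs at most $Cs_2\omega_j(x,s_1)$. Replacing the two subgradients by those in $\tau_j$ costs at most a constant times the other two terms of $\eta_j$. The last term of (2) is bounded by $Cs_2\sum_j\omega_j(x,s_1)$. Thus
$$\Big|\Gamma-\sum_j\tau_j\Big|\le C\sum_j\eta_j,\qquad|\tau_j|\le Cs_1\omega_j(x,s_1). \tag{17}$$

*Step 2: one block.* Let $p\propto e^{-V}$, with $\min V=0$, be the conditional density of the $k=(2r+1)^2$ pixels in $B(j,r)$ given the rest. A step of length $\sqrt{1+V}$ against the gradient, together with (1), shows that $\|\nabla V\|^2\le C(1+V)$. So $\sqrt{1+V}$ is $C$-Lipschitz, and
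$$p^*(x):=\operatorname*{ess\,sup}_{\|x'-x\|_\infty\le3}\{p(x')+\|\nabla p(x')\|\}\le Cp(x)e^{V(x)/2}.$$
Property 4 gives $\int p^*\le C$, uniformly in the conditioning.

By (1), the Hessian measure of $\psi_j$ has mass at most $C$ on every unit cube. Subtracting a tangent plane at $x$ and using convexity gives
$$\omega_j(x,s)\le\frac Cs\sum_{i\in B(j,r)}\{\psi_j(x+2ks\mathbf e_i)+\psi_j(x-2ks\mathbf e_i)-2\psi_j(x)\},$$
where the $\mathbf e_i$ are coordinate vectors. For $s\le1$, the integral of $\omega_j(\cdot,s)$ over a unit cube is therefore at most $Cs$. Fix $a$ with $\|a\|_\infty\le s_1$. Summing over cubes shows that $\omega_j(x,s)$ and $\omega_j(x+a,s)$ have conditional means at most $Cs$.

We also have $\tau_j=\int_0^1(t-\frac12)\partial_a^2\psi_j(x+ta)\,dt$ in the sense of distributions. Consequently
$$\Big|\int\tau_j\,p\Big|=\Big|\int\!\!\int_0^1(t-\tfrac12)\{p(x-ta)-p(x)\}\,dt\;\partial_a^2\psi_j(dx)\Big|\le Cs_1^3 .$$
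It follows that $\tau_j$ and $\eta_j$ are bounded by $Cs_1$, and that their conditional means and second moments are $O(s_1^3)$.

*Step 3: summing the blocks.* Partition $\mathbb T$ into at most $C$ classes whose points are more than $4r$ apart. The blocks in one class are independent given $\xi$ and the remaining pixels. Bernstein's inequality and (17) give, with probability at least $1-Ce^{-u}$,
$$|\Gamma|\le C\big(ns_1^3+\sqrt{ns_1^3u}+s_1u\big)\le1/20 .$$
By Markov's inequality, the rejection probability is at most $1/8$ on a set $G$ with $\pi(G^c)\le Ce^{-u}$.

*Step 4: conductance.* We follow the usual argument for MALA (Dwivedi et al., 2019). Let $\mathsf K$ be the P-MALA kernel. Since the proximity map is 1-Lipschitz, Pinsker's inequality gives $\|\mathsf K(x,\cdot)-\mathsf K(x',\cdot)\|_{TV}\le1/2$ for $x,x'\in G$ with $\|x-x'\|\le\sqrt\delta/2$.

Let $s=\varepsilon/(2D)$ and $s<\pi(A)\le1/2$. The sets
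$$A_1=\{x\in A\cap G:\mathsf K(x,A^c)<\tfrac14\},\qquad A_2=\{x\in A^c\cap G:\mathsf K(x,A)<\tfrac14\}$$
are at distance at least $\sqrt\delta/2$. Let $A_3$ be the complement of their union. If either has measure below $\pi(A)/2$, then $\pi(A_3)\ge\pi(A)/2$. Otherwise we apply Property 2 and Theorem 3.1. In both cases $\pi(A_3)\ge c\sqrt\delta\,\pi(A)/(1+L)$. By reversibility and the choice of $u$,
$$\int_A\mathsf K(x,A^c)\,d\pi\ge\frac{\pi(A_3)-\pi(G^c)}8\ge\frac{c\sqrt\delta}{1+L}\,\pi(A).$$
The $s$-conductance bound of Lovász and Simonovits (1993) now bounds the error after $m$ lazy steps by $Ds+D\exp\{-cm\delta/(1+L)^2\}$. The theorem follows. ∎

## 4 Application to Bayesian image deconvolution

Consider the posterior with potential
$$U(x)=\frac{\|y-Hx\|^2}{2\sigma^2}+\sum_jh_j(x). \tag{18}$$
Here $H$ is periodic convolution with a fixed non-zero kernel $a$ supported in $[-r,r]^2$. The $h_j$ are the translates of a convex Lipschitz function $h_0\ge0$ of the pixels in $B(0,r)$. We assume that, for all images on $\mathbb Z^2$,
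$$|x_0|\le C\Big\{1+|(Hx)_0|+\sum_{|j|\le r}h_j(x)\Big\}. \tag{19}$$
Isotropic and anisotropic total variation satisfy (19) whenever $\sum a_j=1$, because $x_0-(Hx)_0$ is then a combination of nearby pixel differences. This covers the deconvolution model of Pereyra (2016). The blur need not be invertible.

**Proposition 4.1.** *There is an exponent $p$, depending only on $a$, with the following property. If $[|y_i|^p]_L\le M$, then the posterior (18) belongs to $\mathcal M(S,L)$, where $S$ and $\beta$ depend only on $a,h_0,\sigma$ and $M$.*

*Proof.* Constants here depend on $a,h_0,\sigma$. Condition (19) makes $e^{-U}$ integrable, and $\psi_j=(y-Hx)_j^2/2\sigma^2+h_j$ satisfies (1). We shall take $p\ge2$, so that $|y_j|\le M^{1/p}(2L+1)$, which gives the slope condition. It remains to bound $m_i=\|X_i\|_{L^2}$.

*A weighted energy bound.* Extend all images periodically to $\mathbb Z^2$, and put $z_j=1+|y_j|$. Fix $i$, and let $o$ maximise $m_o-|o-i|$. Then
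$$m_i+|i-o|\le m_o,\qquad m_j\le m_o+|j-o|\quad\text{for all }j. \tag{20}$$
Suppose that $m_o\ge1$. Put $\ell=C_4\sqrt{m_o}$ and $w_j=e^{-|j-o|/\ell}$. The identity $\mathbb E[X_j\partial_jU]=1$ gives
$$\sum_j\mathbb E\langle\nabla\psi_j(X),wX\rangle=\sum_jw_j.$$
On $B(j,r)$ we have $w=w_j\{1+O(1/\ell)\}$. Moreover $\langle\nabla h_j(x),x\rangle\ge h_j(x)-h_j(0)$. Therefore
$$\langle\nabla\psi_j(x),wx\rangle\ge w_j\Big\{c(Hx)_j^2+h_j(x)-Cz_j^2-C\ell^{-2}\|x_{B(j,r)}\|^2\Big\}.$$
Combining this with (19) and Property 3 gives
$$E:=\sum_jw_j\{\mathbb E(HX)_j^2+m_j\}\le C\sum_jw_jz_j^2+C\ell^{-2}\sum_jw_jm_j^2 .$$
By (20), $m_j^2\le2m_om_j+4|j-o|^2$. For large $C_4$, the last term is thus at most $E/2+C\ell^2$. Since $\sum w_j\ge c\ell^2$, we conclude that $E\le C\sum_jw_jz_j^2$.

*Approximate inversion of the blur.* The Fourier transform $\hat a$ is a non-zero trigonometric polynomial, so $|\hat a|^{-2\gamma}$ is integrable for some $\gamma\in(0,1]$. Put $k=\lceil\ell\rceil$ and $b=\|\hat a\|_\infty^{-2}$. Define the Landweber filters $f,g$ by
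$$\hat f=(1-b|\hat a|^2)^k,\qquad\hat g=b\,\overline{\hat a}\sum_{s=0}^{k-1}(1-b|\hat a|^2)^s .$$
They are supported in $B(0,2rk)$ and satisfy $x=f*x+g*Hx$. Also
$$\|f\|_\infty\le C\int e^{-bk|\hat a|^2}\le Ck^{-\gamma},\qquad|\hat g|\le\min\{bk|\hat a|,1/|\hat a|\}\le C\sqrt k .$$
Since $w\ge c$ on $B(o,2rk)$, it follows that $m_o\le C(\ell^{-\gamma}E+\sqrt{\ell E})$. Hence $E\ge c\ell^{2+\gamma}$.

*Conclusion.* We have $\sum w_jz_j^2\ge c\ell^{2+\gamma}$ and $\sum\sqrt{w_j}\le C\ell^2$. Some $j$ therefore satisfies $z_j^2\sqrt{w_j}\ge c\ell^\gamma$. For this $j$, we have $\ell\le Cz_j^{2/\gamma}$ and $|j-o|\le2\ell\log(Cz_j^2)$. By (20), $m_i+|i-j|\le Cz_j^{4/\gamma}$. If $m_o<1$, the same bound holds with $j=i$. With $p=20/\gamma$, in both cases
$$m_i^2\le C\sum_{j\in\mathbb Z^2}z_j^p(1+|i-j|)^{-3}.$$
The kernel on the right is summable, so $[m_i^2]_L\le C[z_i^p]_L\le C(1+M)$. ∎

**Corollary 4.1.** *Fix the model (18)–(19).*

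*(a) If $\|y\|_\infty\le M$, the Poincaré constant of the posterior is bounded independently of $n$, and Theorems 3.1–3.3 apply with $L=0$.*

*(b) If $y=Hx^\circ+\sigma\xi$, with $\|x^\circ\|_\infty\le M$ and $\xi$ standard Gaussian, then with probability at least $1-1/n$ they apply with $S$ independent of $n$ and $L\le\lceil(\log n)^{p/4}\rceil$.*

*Proof.* Part (a) is immediate. For (b), take $L=\min\{N,\lceil(\log n)^{p/4}\rceil\}$. By Gaussian concentration and a union bound, with the stated probability every ball $B$ of radius $L$ satisfies $\|\xi_B\|_p\le C|B|^{1/p}+2\sqrt{\log n}\le C|B|^{1/p}$. ∎

## 5 Conclusion

For planar log-concave fields with local interactions satisfying (1), uniformly bounded pixel variances are equivalent to a uniformly bounded Poincaré constant. One direction is Theorem 3.1, and the other is the inequality $\operatorname{Var}X_i\le C_P$. The width of a central 90% interval of a log-concave distribution is comparable to its standard deviation. The exact pixelwise credibility intervals of such a posterior therefore control its global spectral gap.

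The results describe growth in the number of pixels with the local model held fixed. They do not cover a blur whose width in pixels grows with $n$, or non-local priors such as the nuclear norm. The constants can be exponential in $S$, and the logarithmic exponent in Theorem 3.2 is large, so that algorithm establishes a complexity bound and is not intended for direct use. We have not proved a bound for P-MALA from a cold start.
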